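\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\yb}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On a Short Proof of the Information Gain Bound\\ in Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian process (GP) that is observed with noise at $T$ arbitrary points. The largest
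amount of information that such observations can carry, $\gamma_T$, governs the standard regret
guarantees for GP bandits. Vakili, Khezeli and Picheny bounded $\gamma_T$ through the tail of the
Mercer eigenvalues of the kernel. We prove their theorem in a few lines, with the same hypotheses
and the same constants. The proof adds the eigenfunctions to the covariance matrix one at a time.
Its only matrix inequality comes from two facts: a determinant is affine in any one entry, and a
positive semidefinite matrix has a nonnegative determinant. An intermediate bound, which involves
no truncation level, gives the rates under polynomial and exponential eigendecay by one integral
each.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Information gain, Gaussian process bandits, Mercer
expansion, rank-one updates, eigendecay.}

\section{Introduction}

Bandit algorithms built on Gaussian process (GP) models are usually analysed through a single
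kernel-dependent quantity, the maximal information gain $\gamma_T$ (see \S\ref{sec:gain}).
\citet{srinivas} brought it into the analysis of GP-UCB, and the later guarantees of
\citet{valko13} and \citet{chowdhury} can be expressed through it as well. To read a rate off any
of these guarantees, one has to know how fast $\gamma_T$ grows.

A widely used answer is the main theorem of \citet[Theorem~3]{vkp}. Suppose that the kernel is
bounded by $\bar k$, that its Mercer eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, and that its
eigenfunctions are bounded by $\psi$. Then, for noise variance $\tau$ and every $D\in\Nn$,
\begin{equation}\label{eq:main}
\gamma_T\le\frac12 D\log\Big(1+\frac{\bar kT}{\tau D}\Big)+\frac12\frac{\delta_DT}{\tau},
\qquad\text{where}\quad \delta_D=\psi^2\sum_{m>D}\lambda_m .
\end{equation}
This paper is about the proof of \eqref{eq:main}. We describe the available arguments, and then
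explain which of their steps can be dropped.

\subsection{Existing Proofs of Upper Bounds on $\gamma_T$}

The task is to bound $\log\det(\Ib+K/\tau)$ for a $T\times T$ kernel matrix $K$. \citet{vkp} write
$K=K_P+K_O$, where $K_P$ collects the first $D$ Mercer terms, and factor out $\Ib+K_P/\tau$. This
leaves two matrix problems. The first factor is moved to dimension $D$ by the
Weinstein--Aronszajn identity, and is bounded by an inequality between the log-determinant and the
trace. The second factor contains the non-symmetric product $(\Ib+K_P/\tau)^{-1}K_O$. It calls for
a bound on the trace of a product, and for the log-determinant inequality once more. The same
factorization underlies the analyses of \citet{vo}, \citet{flynn} and, in a symmetrized form,
\citet[Lemma~10]{xu}.

\citet{janz} recently took a different route. They bound the effective dimension
$\mathrm{tr}(K(K+\tau\Ib)^{-1})$ by projecting onto the range of a low-rank part of $K$, and then
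integrate over the noise variance. This yields sharp rates, including for the Mat\'ern and squared
exponential (SE) kernels, with no assumption on the eigenfunctions. Their results are stated up to
constants. If one tracks the constants for the splitting above, with $\bar kT\ge\tau D$, one obtains
\eqref{eq:main} with the larger first term $\frac12D\log(e\bar kT/(\tau D))$.

\subsection{Contribution}

We prove \eqref{eq:main} by postponing the split at $D$ until no matrices are left. Each Mercer
term is a rank-one matrix, and adding it multiplies the determinant by at most $1+a_m$, where
$a_m=\frac{\lambda_m}{\tau}\sum_{t=1}^T\phi_m^2(x_t)$ measures the size of the $m$th eigenfunction
$\phi_m$ at the observation points. Hence
\[
\log\det(\Ib+K/\tau)\le\sum_{m\ge1}\log(1+a_m).
\]
The two terms of \eqref{eq:main} come from the head and the tail of this numerical series.

The two matrix problems are thereby replaced with one rank-one step, which we prove from scratch in
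three lines. The argument involves no inverse, matrix square root, trace inequality or passage to
the feature space, and it needs no separate treatment of $D>T$. Table~\ref{tab} compares the
ingredients. The rank-one inequality is itself classical (see \S\ref{sec:related}). Our contribution
is the resulting proof of \eqref{eq:main}, which we have not seen elsewhere. We claim no new rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}
                >{\raggedright\arraybackslash}p{0.49\textwidth}
                >{\raggedright\arraybackslash}p{0.21\textwidth}}
\toprule
Argument & Matrix ingredients & Outcome\\
\midrule
\citet{vkp} & Factorization through an inverse; Weinstein--Aronszajn identity; log-determinant
versus trace (twice); trace of a product & The bound \eqref{eq:main}\\
\addlinespace
\citet{janz} & Two semidefinite bounds on $K(K+\tau\Ib)^{-1}$; trace split by a projection;
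spectral integral identity & The bound \eqref{eq:main} with a larger first term\\
\addlinespace
This paper & $\det$ is affine in one entry; $\det\ge0$ for positive semidefinite matrices &
The bound \eqref{eq:main}, and a bound free of $D$\\
\bottomrule
\end{tabular}
\caption{\small What each argument uses, beyond elementary properties of the determinant and scalar
inequalities, to bound $\gamma_T$ under Assumption~\ref{ass}.}\label{tab}
\end{table}

\subsection{Other Related Work}\label{sec:related}

Bounds with one logarithm per eigenvalue have appeared before. The closest to ours is in
\citet[Appendix~B.1]{oh}. For a finite search space, they reach the series above by combining the
Weinstein--Aronszajn identity with Hadamard's inequality, and then bound every term through the
largest eigenvalue. For bandits on a finite graph, \citet{valko14} bound a log-determinant by a sum
of this type and split the sum into a head and a tail. A related split appears in \citet{srinivas}.
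For points drawn independently from the Mercer measure, \citet{seeger} bound the expected
log-determinant by $\sum_m\log(1+T\lambda_m/\tau)$. \citet{huang} assert a worst-case bound of a
similar shape, without $\psi$, by appeal to a comparison of eigenvalues that we do not use.

Our rank-one step also follows from the matrix determinant lemma. Rank-one updates of determinants
are routine in linear bandits \citep{dani,abbasi}, where there is one update per observation. Here
there is one per eigenfunction. The iterated step is a special case of the inequality
$\det(\Ib+A+B)\le\det(\Ib+A)\det(\Ib+B)$ for positive semidefinite $A$ and $B$
\citep[see][]{seiler}. Subadditivity of this kind has been applied to the information gain of
additive kernels \citep{krause} and of spatio-temporal kernels \citep{bardou}. None of these results
is assumed below.

\medskip
The setting is fixed in \S\ref{sec:prelim}. The bound on $\gamma_T$ and the rates it implies are
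stated in \S\ref{sec:bounds}, and their use in regret bounds is recalled in \S\ref{sec:regret}. We
conclude in \S\ref{sec:conclusion}. The complete proof of \eqref{eq:main} is in
Appendix~\ref{app:thm}.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

We write $\Ib$ for the $T\times T$ identity matrix, $\|v\|_2$ for the Euclidean norm, and
$\Nn=\{1,2,\dots\}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

\subsection{The Bandit Problem}

Let $\X\subset\Rr^d$ be compact, and let $f:\X\to\Rr$ be an unknown function with a maximizer $x^*$.
In round $t$, a learner uses the past data to pick $x_t\in\X$, and sees $y_t=f(x_t)+\epsilon_t$. Its
regret after $T$ rounds is $R(T)=\sum_{t=1}^T(f(x^*)-f(x_t))$.

\subsection{Gaussian Processes and the Information Gain}\label{sec:gain}

Model $f$ as a centered GP $\hat f$ with kernel $k$, and the noise as independent
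$\mathcal N(0,\tau)$ variables, $\tau>0$. For fixed points $x_1,\dots,x_T$, not necessarily
distinct, let $K=[k(x_s,x_t)]_{s,t=1}^T$. In this model, the mutual information between $\hat f$ and
$\yb_T=[y_1,\dots,y_T]^\top$ equals $\frac12\log\det(\Ib+K/\tau)$. The maximal information gain is
\begin{equation}\label{eq:gamma}
\gamma_T=\sup_{x_1,\dots,x_T\in\X}\ \frac12\log\det\Big(\Ib+\frac1\tau K\Big).
\end{equation}

\section{Upper Bounds on the Information Gain}\label{sec:bounds}

We first state the hypotheses on $k$ and express $K$ as a sum of rank-one matrices. The bounds
follow.

\subsection{Mercer's Theorem}

The hypotheses are phrased through the classical Mercer expansion
\citep[see, e.g.,][Theorem~4.1]{kanagawa}.

\begin{theorem}[Mercer's Theorem]\label{thm:mercer}
Let $k$ be a continuous positive semidefinite kernel on $\X$, and fix a finite Borel measure with
support $\X$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the associated
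integral operator, with continuous orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. Then, for all
$x,x'\in\X$,
\begin{equation}\label{eq:mercer}
k(x,x')=\sum_{m\ge1}\lambda_m\phi_m(x)\phi_m(x').
\end{equation}
\end{theorem}

If the sum is finite, we extend it with terms $\lambda_m=0$, $\phi_m=0$. The following is the
assumption of \citet{vkp}.

\begin{assumption}\label{ass}
\textbf{a)} Theorem~\ref{thm:mercer} applies to $k$.
\textbf{b)} There is $\bar k>0$ with $|k|\le\bar k$ on $\X\times\X$.
\textbf{c)} There is $\psi>0$ with $|\phi_m|\le\psi$ on $\X$, for every $m$.
\end{assumption}

\subsection{Decomposition into Rank-One Terms}

Given $x_1,\dots,x_T$, we attach to each eigenfunction a vector in $\Rr^T$ and its squared length:
\begin{equation}\label{eq:v}
v_m=\sqrt{\lambda_m/\tau}\,[\phi_m(x_1),\dots,\phi_m(x_T)]^\top,
\qquad
a_m=\|v_m\|_2^2=\frac{\lambda_m}{\tau}\sum_{t=1}^T\phi_m^2(x_t).
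\end{equation}
In this notation, \eqref{eq:mercer} says that $K/\tau=\sum_{m\ge1}v_mv_m^\top$, entry by entry.

\subsection{Analysis of the Information Gain}

The first inequality below is Theorem~3 of \citet{vkp}. The second comes out of the same proof.

\begin{theorem}[Bounding $\gamma_T$]\label{thm:main}
Let Assumption~\ref{ass} hold, and put $\delta_D=\psi^2\sum_{m>D}\lambda_m$. For all $T,D\in\Nn$ and
$\tau>0$,
\[
\gamma_T\le\frac12D\log\Big(1+\frac{\bar kT}{\tau D}\Big)+\frac12\frac{\delta_DT}{\tau}.
\]
Moreover,
\begin{equation}\label{eq:free}
\gamma_T\le\frac12\sum_{m\ge1}\log\Big(1+\frac{\psi^2T\lambda_m}{\tau}\Big).
\end{equation}
\end{theorem}

\emph{Proof Sketch.}
Start from $\Ib$ and add the matrices $v_mv_m^\top$ in turn. Along a rank-one direction the
determinant is an affine function. Since the current matrix dominates $\Ib$, this function is still
nonnegative one unit step backwards, so its slope is at most its current value. The $m$th addition
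therefore multiplies the determinant by at most $1+a_m$. In the sum $\sum_m\log(1+a_m)$, concavity
handles the first $D$ terms and $\log(1+a)\le a$ handles the others. Appendix~\ref{app:thm} gives
every step.

\begin{remark}
The terms of the series have a statistical meaning. Write
$\hat f=\sum_mW_m\lambda_m^{1/2}\phi_m$ with independent standard normal weights. Then
$\frac12\log(1+a_m)$ is the information that $\yb_T$ would carry about $W_m$ if all the other
weights were known.
\end{remark}

\begin{remark}
Neither the orthogonality of the $\phi_m$ nor the ordering of the $\lambda_m$ is used. For
\eqref{eq:main}, part c) of Assumption~\ref{ass} serves only to bound $\sum_{m>D}a_m$. As with the
original proof, it can be dropped if $\delta_D$ is replaced with
$\sup_{x\in\X}\sum_{m>D}\lambda_m\phi_m^2(x)$.
\end{remark}

\subsection{Conditions on the Eigendecay of the Kernel}

We turn to the two decay profiles considered by \citet{vkp}. With \eqref{eq:free} at hand, there is
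no $D$ to tune.

\begin{definition}[Polynomial and Exponential Eigendecay]
The eigendecay of $k$ is called
\begin{enumerate}
\item polynomial, with parameters $C_p>0$ and $\beta_p>1$, when $\lambda_m\le C_pm^{-\beta_p}$ for
every $m$;
\item exponential, with parameters $C_{e,1},C_{e,2},\beta_e>0$, when
$\lambda_m\le C_{e,1}\exp(-C_{e,2}m^{\beta_e})$ for every $m$.
\end{enumerate}
\end{definition}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. Under polynomial eigendecay,
\[
\gamma_T\le\frac{\pi}{2\sin(\pi/\beta_p)}\Big(\frac{C_p\psi^2T}{\tau}\Big)^{1/\beta_p},
\]
so that $\gamma_T=\Oc(T^{1/\beta_p})$. Under exponential eigendecay, with $q=1/\beta_e$ and
$L=\log(1+C_{e,1}\psi^2T/\tau)$,
\[
\gamma_T\le\frac{1}{2C_{e,2}^{\,q}}\Big(\frac{L^{q+1}}{q+1}+2^q\big(L^q+\Gamma(q+1)\big)\Big),
\]
where $\Gamma$ is the gamma function, so that $\gamma_T=\Oc(\log^{1+1/\beta_e}(T))$.
\end{corollary}

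The proof is in Appendix~\ref{app:cor}. The exponential rate is that of \citet[Corollary~1]{vkp}.
The polynomial rate is smaller than theirs by the factor $\log^{1-1/\beta_p}(T)$. This improvement
already follows from \citet[Corollary~3]{janz}.

\begin{remark}
\citet{vkp} apply their result to the Mat\'ern-$\nu$ kernel with $\beta_p=(2\nu+d)/d$, and to the SE
kernel with $\beta_e=1/d$. These applications are conditional on part c) of Assumption~\ref{ass},
here as there. \citet{janz} note that they know of no verification of it for either kernel, and
they establish the sharp rates for both without it.
\end{remark}

\section{The Resulting Regret Bounds}\label{sec:regret}

Corollary~\ref{cor} can be inserted into any guarantee stated through $\gamma_T$. Suppose that
Assumption~\ref{ass} holds and that an algorithm satisfies $R(T)=\Oc(\sqrt{\gamma_TT}\log^r(T))$
for some $r\ge0$. Guarantees of this form are given, under their respective conditions, by
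\citet{srinivas} for GP-UCB when $f$ is drawn from the GP, and by \citet{valko13} for SupKernelUCB
when $f$ has bounded norm in the reproducing kernel Hilbert space of $k$. Substitution gives
\[
R(T)=\Oc\Big(T^{\frac{\beta_p+1}{2\beta_p}}\log^r(T)\Big)
\qquad\text{and}\qquad
R(T)=\Oc\Big(T^{\frac12}\log^{r+\frac12+\frac1{2\beta_e}}(T)\Big)
\]
under polynomial and exponential eigendecay, respectively.

\section{Conclusion}\label{sec:conclusion}

We derived the information gain bound of \citet{vkp}, with its exact constants, from one rank-one
inequality and two scalar inequalities for the logarithm. The leading and the trailing
eigenfunctions need no separate matrix arguments. The level $D$ enters only when a numerical series
is estimated, and the rates can be obtained without it.

\appendix

\section{(Proof of Theorem~\ref{thm:main})}\label{app:thm}

Fix $x_1,\dots,x_T\in\X$, and let $v_m$ and $a_m$ be as in \eqref{eq:v}. By \eqref{eq:mercer} and
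Assumption~\ref{ass},
\begin{equation}\label{eq:facts}
\sum_{m\ge1}a_m=\frac1\tau\sum_{t=1}^Tk(x_t,x_t)\le\frac{\bar kT}{\tau}
\qquad\text{and}\qquad
a_m\le\frac{\psi^2T\lambda_m}{\tau}.
\end{equation}
We use one lemma, proved below.

\begin{lemma}\label{lem}
If $B\succeq\Ib$ and $v\in\Rr^T$, then $\det(B+vv^\top)\le(1+\|v\|_2^2)\det(B)$.
\end{lemma}

The matrices $B_M=\Ib+\sum_{m\le M}v_mv_m^\top$ satisfy $B_0=\Ib$ and $B_M\succeq\Ib$, so the lemma
gives $\det(B_M)\le\prod_{m\le M}(1+a_m)$ by induction. Since $B_M\to\Ib+K/\tau$ and the determinant
is continuous,
\begin{align*}
\log\det\Big(\Ib+\frac1\tau K\Big)
&\le\sum_{m\ge1}\log(1+a_m)\\
&\le D\log\Big(1+\frac1D\sum_{m\le D}a_m\Big)+\sum_{m>D}a_m .
\end{align*}
The second line uses the concavity of the logarithm for $m\le D$, and $\log(1+a)\le a$ for $m>D$.
Now insert \eqref{eq:facts}, divide by two, and take the supremum over $x_1,\dots,x_T$. The second
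line becomes \eqref{eq:main}, and the first becomes \eqref{eq:free}. \qed

\begin{proof}[Proof of Lemma~\ref{lem}]
Write $vv^\top=a\,uu^\top$, with $a=\|v\|_2^2$ and $u$ a unit vector, and let
$p(s)=\det(B+s\,uu^\top)$. In an orthonormal basis that starts with $u$, the variable $s$ appears in
one entry only, so $p$ is affine. Also $p(-1)\ge0$, because
$B-uu^\top\succeq\Ib-uu^\top\succeq0$. Hence
\[
p(a)=(1+a)\,p(0)-a\,p(-1)\le(1+a)\,p(0).\qedhere
\]
\end{proof}

\section{(Proof of Corollary~\ref{cor})}\label{app:cor}

In both cases we insert the bound on $\lambda_m$ into \eqref{eq:free}, and use
$\sum_{m\ge1}g(m)\le\int_0^\infty g(z)\,dz$, which holds for nonnegative decreasing $g$. The
boundary terms vanish in both integrations by parts below.

Under polynomial eigendecay, let $c=C_p\psi^2T/\tau$ and $\beta=\beta_p>1$. Substituting
$z=c^{1/\beta}s$ and integrating by parts,
\[
2\gamma_T\le\int_0^\infty\log(1+cz^{-\beta})\,dz
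=c^{1/\beta}\int_0^\infty\frac{\beta\,ds}{1+s^\beta}
=\frac{\pi\,c^{1/\beta}}{\sin(\pi/\beta)}.
\]
The last step is Euler's integral $\int_0^\infty(1+s^\beta)^{-1}ds=(\pi/\beta)/\sin(\pi/\beta)$.

Under exponential eigendecay, let $c=C_{e,1}\psi^2T/\tau$, so that $c\le e^L$. Substituting
$z=(s/C_{e,2})^q$ and integrating by parts,
\[
2\gamma_T\le\int_0^\infty\log\big(1+ce^{-C_{e,2}z^{\beta_e}}\big)\,dz
=C_{e,2}^{-q}\int_0^\infty s^q\,\frac{ce^{-s}}{1+ce^{-s}}\,ds .
\]
The fraction is at most $\min\{1,e^{L-s}\}$. The last integral is therefore at most
\[
\int_0^Ls^q\,ds+\int_0^\infty(L+w)^qe^{-w}\,dw
\le\frac{L^{q+1}}{q+1}+2^q\big(L^q+\Gamma(q+1)\big),
\]
where we used $(L+w)^q\le2^q(L^q+w^q)$. \qed

\end{document}
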